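# PACE: Pauli Assembly on Clocked Elements for Exact Polylogarithmic Operator Synthesis on Uniformly Refined Meshes

Claude

*Autonomous unpublished manuscript*

## Abstract

In the usual encodings, a finite element stiffness matrix with $N$ degrees of freedom has a Pauli expansion whose length grows as a power of $N$. We show that on refined meshes this cost comes from the encoding. With suitable labels and a non-diagonal padding block, the matrix is exactly an invariant block of an operator with exponentially fewer Pauli strings.

Take a $d$-dimensional simplicial base mesh with $E$ elements, bounded valence and elementwise constant coefficients. Refine it uniformly by a power of two that is at least $C\log N$. Then $O(E\log^d N)$ strings on $O(\log N)$ qubits suffice. For a fixed base mesh, the strings have bounded weight and polylogarithmic relative 1-norm, and they are found in polylogarithmic time. A second encoding for a fixed base mesh needs only $\log_2N+O(1)$ qubits and polylogarithmically many strings. If a bounded-valence mesh and its element data are instead given by a circuit of size $S$, then $\mathrm{poly}(S)$ strings of bounded weight suffice after refinement by a factor of order $S\log S$.

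We also prove lower bounds for diffusion problems that hold under every labeling. Diagonal padding forces $\Omega(N^{1/(2d)})$ strings for the Dirichlet Laplacian, and generic coefficients force $E$ strings. Linear elements on a fixed planar base mesh with a non-right triangle need $\Omega(\log^2N)$ strings of bounded weight, which matches the construction.

## 1 Introduction

A finite element discretization of an elliptic problem produces a sparse system $Ku=b$ with $N$ degrees of freedom (DoFs). Quantum algorithms can store $u$ in $O(\log N)$ qubits [1], but they need $K$ in a form that a quantum device can apply or measure. A common choice is a linear combination of unitaries [2] built from Pauli strings,

$$
H=\sum_{i=1}^{t}\gamma_iP_i,\qquad \lambda=\sum_{i=1}^t|\gamma_i|. \tag{1}
$$

The number of strings $t$ governs the size of the resulting block encoding and the number of terms that a variational solver [3] must estimate. The 1-norm $\lambda$ governs normalization and sampling cost. One would like both $t$ and $\lambda/\|K\|$ to be polylogarithmic in $N$.

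Much work has gone into computing (1) quickly [4, 5]. The PHASE algorithm of Philo and Oskay [6] chooses the bit labels of the DoFs from the mesh geometry and pads $K$ with zeros. On quasi-uniform meshes with balanced partitions, it takes $O(N^{2-1/(d+1)}\log N)$ operations. A faster algorithm does not shorten the expansion, however. Dutta and Sarkar [7] prove that their assembled operators on Cartesian grids have $\Theta(N)$ strings in the binary encoding, and Suresh [8] reports the same growth. A penalty formulation in [7] lowers the count to $\Theta(dN^{1/d})$ on Cartesian grids.

Short decompositions are known with other building blocks, such as ladder operators, permutations and arithmetic circuits [7–10]. The closest work that keeps Pauli strings is the Hamiltonian embedding of Leng, Li, Peng and Wu [11]. It realizes a sparse matrix as a block of a local Hamiltonian. Its unary and one-hot codes need on the order of $N^{1/d}$ qubits for a grid of fixed dimension.

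We combine the freedom of labeling used in [6] with the freedom of padding used in [11]. The resulting method, Pauli Assembly on Clocked Elements (PACE), represents the conforming stiffness matrix with no approximation. For simplicial meshes of bounded valence we prove the following.

1. **Explicit base meshes (Theorem 1).** Suppose that a base mesh with $E$ elements and elementwise constant coefficients is refined by a power of two $R\ge C\log N$. Then $O(E\log^dN)$ strings on $O(\log N)$ qubits suffice. For fixed $E$ the strings have bounded weight. The padding block can be placed above the spectrum of $K$.
2. **Meshes given by circuits (Theorem 2).** Any mesh whose connectivity and element data have polylogarithmic-size circuits admits polylogarithmically many bounded-weight strings, after refinement by a polylogarithmic factor.
3. **Minimal registers (Theorem 3).** For a fixed base mesh with elementwise constant coefficients, polylogarithmically many strings suffice on $\log_2N+O(1)$ qubits.
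4. **Lower bounds (Theorems 4 and 5).** Non-diagonal padding is necessary for the Dirichlet Laplacian, and the factor $E$ is necessary for generic coefficients. For linear elements on a fixed base mesh, the optimal number of bounded-weight strings is $\Theta(\log N)$ in one dimension. It is $\Theta(\log^2N)$ in two dimensions if some base triangle has no right angle.

The main idea is to use barycentric coordinates as clocks. As a node approaches a vertex of a coarser mesh, its label acquires that vertex's data one bit at a time. Neighboring nodes then differ in a bounded number of bits, and local rules determine the changes.

Several ingredients are known. Unary clocks and local validity tests come from the Feynman–Kitaev construction [12], and writing and erasing a computation history is due to Bennett [13]. Exponentially long one-dimensional clocks appear in [14], and approximate simulation by local Hamiltonians is studied in [15]. Theorem 3 draws on counters that read few bits per increment [16, 17], including the use of Chinese remainders in [17]. We therefore do not claim short one-dimensional counters as new. Our contribution is the exact construction on multidimensional unstructured meshes, together with the lower bounds.

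Section 2 fixes the setting. Sections 3 and 4 give the labeling and the assembly. Section 5 states the complexity theorems, and Section 6 concludes. The remaining proofs are in Appendix A.

## 2 Background

### 2.1 Pauli Strings and Exact Representations

Logarithms are to base two. Up to a phase, a Pauli string on $m$ qubits is $X^xZ^z$ with $x,z\in\mathbb F_2^m$. We call $x$ its *mask*; it marks the $X$ and $Y$ factors. The *weight* of a string is its number of non-identity factors. Grouping (1) by masks gives

$$
H|y\rangle=\sum_xD_x(y)\,|y\oplus x\rangle, \tag{2}
$$

where the functions $D_x$ have $t$ nonzero Walsh coefficients in total.

**Definition 1 (Representation).** A *representation* of a real symmetric matrix $K$ consists of an injective labeling $f$ of its indices by strings in $\{0,1\}^m$ and a Hermitian operator $H$ such that

$$
H|f(a)\rangle=\sum_{a'}K(a',a)\,|f(a')\rangle\qquad\text{for every index }a. \tag{3}
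$$

Thus $H=K\oplus K'$ after reordering the computational basis. We call $K'$ the *padding*. The representation is *separated* if every eigenvalue of $K'$ is at least $2\|K\|$. We write $t$ and $\lambda$ for the number of strings and the 1-norm of $H$.

**Remark 1.** Let $\imath|a\rangle=|f(a)\rangle$. Then $\varphi(H)\,\imath=\imath\,\varphi(K)$ for every function $\varphi$. Time evolution and polynomial methods for inversion [18], started from $\imath b$, therefore never populate the padding.

If the representation is separated and $K$ is positive definite, then $H$ is positive definite. Its lowest $N$ eigenvalues are those of $K$, and the only solution of $Hy=\imath b$ is $\imath K^{-1}b$. Variational methods then have no spurious solutions in the padding.

### 2.2 Uniform Refinement and Stiffness Matrices

Let $T$ be a conforming simplicial mesh of a $d$-dimensional polytopal domain, with $E$ elements and linearly ordered vertices. Each vertex lies in at most $\Delta$ elements. The word *face* includes vertices and elements.

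The uniform refinement $T_R$ is the edgewise subdivision [19]. Each element is cut by the hyperplanes on which a sum of consecutive barycentric coordinates is a multiple of $1/R$. The Lagrange nodes of degree $p$ are the points whose barycentric coordinates are multiples of $1/(pR)$. We use two standard properties.

- **(R1)** If $R=ML$, then $T_R$ refines $T_M$. The nodes are the points whose barycentric coordinates relative to $T_M$ are multiples of $1/(pL)$. Each such coordinate varies by at most $1/L$ on an element of $T_R$.
- **(R2)** Within an element of $T$, the family of cutting hyperplanes is invariant under translation by any difference of vertices of $T_R$.

Dirichlet conditions are imposed on a subcomplex of the boundary, and the remaining $N$ nodes are *free*. The matrix $K$ is the Galerkin matrix of $\int A\nabla u\cdot\nabla v+cuv$ on the free nodes, with $A$ symmetric. We write $\|K\|_{\max}\le\|K\|$ for its largest absolute entry.

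Unless stated otherwise, constants depend only on $d$, $p$ and $\Delta$. We assume neither shape regularity nor quasi-uniformity.

## 3 Algorithmic Framework of PACE

### 3.1 Macro Meshes and Color Coordinates

The construction uses an intermediate *macro mesh* $\mathcal M$, which is coarser than the computational mesh by a factor $L$. We identify a node with its vector $a=(a_v)$ of barycentric coordinates relative to $\mathcal M$, multiplied by $pL$. Thus $a$ is a nonnegative integer vector with sum $pL$ whose support is a face of $\mathcal M$.

**Definition 2 (Local matrix).** A real symmetric matrix $K$ on the free nodes is *local* if $K(a,a')\ne0$ implies that $\operatorname{supp}a\cup\operatorname{supp}a'$ is a face and $\|a-a'\|_\infty\le p$.

Stiffness matrices are local by (R1).

Color the vertices of $\mathcal M$ with $\chi=O(1)$ colors so that distinct vertices within graph distance two have different colors. The *color vector* $\alpha$ of a node $a$ has $\alpha_c=a_v$ if some $v\in\operatorname{supp}a$ has color $c$, and $\alpha_c=0$ otherwise. It belongs to

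$$
\mathcal A=\Big\{\alpha\in\mathbb Z_{\ge0}^{\chi}:\ \sum_c\alpha_c=pL,\ |\operatorname{supp}\alpha|\le d+1\Big\},\qquad |\mathcal A|=O(L^d).
$$

The colors in the closed neighborhood of a vertex $u$ are distinct. Hence at most one node has color vector $\alpha$ and contains $u$ in its support. We denote this node by $a(u,\alpha)$ when it exists.

### 3.2 Records and Local Descriptions

Give the vertices distinct *records* $\rho(v)\in\{0,1\}^s$. The first $w$ bits of a string of length $s$ form its *key*, and $w=0$ is allowed. A function of such a string is *simple* if it depends only on the key and $O(1)$ other bits.

**Definition 3 (Local description).** The coloring and the records form a *description of $K$ with parameters $(s,w,J,\Gamma)$* if the following hold.

- **(D1) Writing rules.** For colors $c\ne c'$ and $1\le j\le s$, there is a Boolean function $F_{c,c',j}(y,z)$. It depends only on the key of $y$, on $O(1)$ other bits of $y$, and on $O(1)$ of the bits $z_1,\dots,z_{j-1}$. Whenever adjacent vertices $u,v$ have colors $c,c'$,
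$$\rho_j(v)=F_{c,c',j}(\rho(u),\rho(v)).$$
- **(D2) Matrix entries.** Let $\alpha,\alpha'\in\mathcal A$ satisfy $\|\alpha-\alpha'\|_\infty\le p$ and $\alpha_c,\alpha'_c>0$. There is a real function $G_{c,\alpha,\alpha'}$ such that, for every vertex $u$ of color $c$,
$$G_{c,\alpha,\alpha'}(\rho(u))=K\big(a(u,\alpha),a(u,\alpha')\big).$$
The right side is zero unless both nodes exist and are free. The function is a sum of at most $J$ simple functions whose supremum norms add up to at most $\Gamma$.
- **(D3) Validity tests.** The records of the vertices of color $c$ are exactly the common zeros of $O(s)$ simple Boolean functions. For $\alpha\in\mathcal A$ with $\alpha_c>0$, there is also a simple Boolean function $I_{c,\alpha}$. On the record of a vertex $u$ of color $c$, it equals $1$ exactly when $a(u,\alpha)$ exists and is free.

Since $K$ is symmetric, we may take $G_{c,\alpha,\alpha'}=G_{c,\alpha',\alpha}$.

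A typical record is the name of a vertex followed by all wire values of a circuit that computes its neighborhood. A bit of the name can be copied from a neighbor's record. Every later bit follows from two earlier ones.

### 3.3 DoF Encoding by Clocks and Tapes

From now on assume

$$
L\ge(d+1)(s+1), \tag{4}
$$

and put $\ell(i)=\min\{s,\lfloor i/p\rfloor\}$. The label $f(a)$ has two registers for each color $c$.

- The *clock* is the unary word $1^{\alpha_c}0^{pL-\alpha_c}$.
- The *tape* has $s$ bits. If $v\in\operatorname{supp}a$ has color $c$, it holds the first $\ell(\alpha_c)$ bits of $\rho(v)$, followed by zeros. If $\alpha_c=0$, it is zero.

The label has $m=\chi(pL+s)=O(L)$ bits. By (4), every $\alpha\in\mathcal A$ satisfies

$$
\max_c\alpha_c\ge p(s+1). \tag{5}
$$

Some tape therefore holds a complete record $\rho(u)$. The label determines $\alpha$ and $u$, and hence $a=a(u,\alpha)$. Thus $f$ is injective.

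## 4 Clocked Pauli Assembly

### 4.1 Global Stiffness Assembly from Transition Operators

**Proposition 1.** *Let $K$ be local, with a description satisfying (4). Then $K$ has a representation with*

$$
m=O(L),\qquad t=O(J2^wL^d),\qquad \lambda=O(\Gamma2^{w/2}L^d).
$$

*Every string has $O(1)$ factors $X$ or $Y$ and weight at most $w+O(1)$.*

*Proof.* We first define the clock moves. For $0\le i,i'\le pL$ with $|i-i'|\le p$, take the clock positions from $\min(i,i')$ to $\max(i,i')+1$, omitting those outside $[1,pL]$. Let $\omega,\omega'$ be the restrictions of the unary words for $i,i'$ to these positions, and set

$$C(i\to i')=|\omega'\rangle\langle\omega|.$$

This operator acts on at most $p+2$ qubits. It maps the unary word for $i$ to the one for $i'$ and annihilates every other unary word. Its adjoint is $C(i'\to i)$.

Now fix $\alpha,\alpha'\in\mathcal A$ with $\|\alpha-\alpha'\|_\infty\le p$. By (5), there is a first color $c_*$ with $\min(\alpha_{c_*},\alpha'_{c_*})\ge ps$.

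For each color $c$ we define a tape operator $U_c$. If $\ell(\alpha_c)=\ell(\alpha'_c)$, which includes the case $c=c_*$, it is the identity. Otherwise the two lengths are $j-1$ and $j$ in some order. Writing $y_c$ for the content of tape $c$, let $U_c$ be the controlled flip

$$
y_{c,j}\longmapsto y_{c,j}\oplus F_{c_*,c,j}(y_{c_*},y_c).
$$

Let $C_c$ denote the clock move on clock $c$, and regard $G$ as a diagonal operator. Define

$$
W_{\alpha,\alpha'}=G_{c_*,\alpha,\alpha'}(y_{c_*})\prod_cC_c(\alpha_c\to\alpha'_c)\,U_c,
\qquad
H=\sum_{\alpha,\alpha'}W_{\alpha,\alpha'}. \tag{6}
$$

*Hermiticity.* Each $U_c$ is a Hermitian involution. The targets of the flips are distinct, and no target is read by a writing rule or by $G$. These factors therefore commute. They are unchanged when $\alpha$ and $\alpha'$ are exchanged, so $W_{\alpha,\alpha'}^\dagger=W_{\alpha',\alpha}$ on the whole Hilbert space.

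*Correctness.* Apply $H$ to $|f(a)\rangle$. Only terms whose first index is the color vector $\alpha$ of $a$ survive. In such a term, tape $c_*$ holds the full record of a vertex $u\in\operatorname{supp}a$. By (D2), the term vanishes unless $a'=a(u,\alpha')$ is a free node, and its amplitude is then $K(a',a)$.

Suppose that $U_c$ is a flip of bit $j$. Then $u$ has a unique neighbor $v$ of color $c$, and tape $c$ begins with the first $j-1$ bits of $\rho(v)$. By (D1), the flip adds $\rho_j(v)$ to bit $j$. This writes the bit if the prefix grows and erases it if the prefix shrinks. The resulting state is $|f(a')\rangle$.

Conversely, suppose $K(a',a)\ne0$. By locality the two supports lie in one face. Hence the color vector $\alpha'$ of $a'$ is within distance $p$ of $\alpha$, and both supports contain the same vertex of color $c_*$. So $a'$ arises from exactly one term. This proves (3).

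*Counting.* There are $O(L^d)$ pairs in (6), and each gives at most $J$ summands. A summand acts on $w+O(1)$ qubits and is diagonal on the key of tape $c_*$. It therefore has $O(2^w)$ Pauli strings, each with $O(1)$ factors $X$ or $Y$. The Euclidean norm of its Pauli coefficients is at most its operator norm. The Cauchy–Schwarz inequality gives the bound on $\lambda$. ∎

### 4.2 Spectral Separation of the Padding

**Proposition 2.** *Under the same hypotheses, there is a separated representation with the same bounds on $m$, $t$ and the weights, and with $\lambda=O(\Gamma2^wL^{2d+1})$.*

*Proof.* Write $\tau_{c,i}$ for bit $i$ of clock $c$. For $\alpha\in\mathcal A$, let $\Pi_\alpha=\prod_cC_c(\alpha_c\to\alpha_c)$, and let $c(\alpha)$ be the first color with $\alpha_c\ge ps$. Define a diagonal operator $V$ as the sum of the following terms over all their indices:

1. $|\mathcal A|\,(1-\tau_{c,i})\,\tau_{c,i+1}$;
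2. $(1-\tau_{c,pj})\,y_{c,j}$;
3. $\tau_{c,ps}\,\phi(y_c)$, for each test $\phi$ in (D3) for color $c$;
4. $\tau_{c,ps}\,\tau_{c',pj}\,\mathbf 1[\,y_{c',j}\ne F_{c,c',j}(y_c,y_{c'})\,]$, for $c\ne c'$;
5. the single term $1-\sum_\alpha\Pi_\alpha\,I_{c(\alpha),\alpha}(y_{c(\alpha)})$.

Every term vanishes on labels. If some clock is not unary, item 1 contributes at least $|\mathcal A|$ and item 5 at least $1-|\mathcal A|$. Hence $V\ge1$ on that string.

If all clocks are unary, every term is a nonnegative integer. Suppose that they all vanish. Items 3 and 5 show that the clocks encode some $\alpha\in\mathcal A$, that tape $c(\alpha)$ holds a record $\rho(u)$, and that $a(u,\alpha)$ is free. Item 4 and induction on $j$ identify the written prefix of every other tape. Item 2 makes the remaining bits zero. The string is therefore $f(a(u,\alpha))$.

Thus $V=0$ on labels and $V\ge1$ elsewhere. Let $\lambda_0\ge\|H\|\ge\|K\|$ be the 1-norm in Proposition 1. Then $H+3\lambda_0V$ is separated. Finally, $V$ has $O(2^wL^d)$ strings of weight at most $w+O(1)$, and its 1-norm is $O(2^{w/2}L^{d+1})$. ∎

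## 5 Asymptotic Complexity Analysis

### 5.1 Explicit Base Meshes

**Theorem 1.** *Let the coefficients be constant on each of the $E$ elements of $T$. Let $R$ be a power of two with $R\ge C\log N$, where $C=C(d,p,\Delta)$ and $N\ge2$. Then the stiffness matrix on $T_R$ has a representation with*

$$
m=O(\log N),\qquad t=O(E\log^dN),\qquad \lambda=O(\sqrt E\log^dN)\,\|K\|_{\max}.
$$

*Every string has $O(1)$ factors $X$ or $Y$ and weight at most $\log E+O(1)$. There is also a separated representation with the same bounds, except that $\lambda=O(E\log^{2d+1}N)\|K\|_{\max}$. Both can be computed in $E(\log N)^{O(1)}$ arithmetic operations.*

The proof in Appendix A.1 takes $\mathcal M=T_{R/L}$ with $L=\Theta(\log N)$. The matrix $K$ is never assembled. Given the tables of $T$, a label can be computed or decoded in polylogarithmic time. The labeling does not depend on the coefficients, so stiffness and mass matrices share it.

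### 5.2 Meshes Described by Circuits

The macro mesh need not come from a small base mesh.

**Definition 4 (Circuit description).** Let the vertices of a mesh $\mathcal M$ of valence at most $\Delta$ be named, and ordered, by bit strings of equal length. A *circuit description of size $S\ge2$* is a Boolean circuit of fan-in two with $S$ wires, inputs included. It decides whether its input names a vertex. If so, it lists each element $\sigma$ containing that vertex, together with:

- the names of the vertices of $\sigma$ and the list of its Dirichlet faces;
- $O(1)$ binary fixed-point numbers $\theta_\nu(\sigma)\in[-1,1]$.

On the refinement $\mathcal M_L$, the element $\sigma$ contributes $\sum_\nu\theta_\nu(\sigma)A_\nu$ to $K$. Here the $A_\nu$ are local matrices on the refined reference simplex, independent of $\sigma$, with entries bounded by $\Gamma$.

This covers coefficients whose pullbacks to the reference simplex are polynomials of bounded degree with fixed-point data. Graded meshes, variable materials and meshes fitted to curved boundaries are allowed whenever a circuit computes them.

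**Theorem 2.** *Suppose that $\mathcal M$ has a circuit description of size $S$, and let $L\ge CS\log S$ for a sufficiently large constant $C$. Then the matrix $K$ on $\mathcal M_L$ has a representation by strings of weight $O(1)$, with*

$$
m=O(L),\qquad t=O(SL^d),\qquad \lambda=O(\Gamma L^d).
$$

*There is also a separated representation with the same bounds, except that $\lambda=O(\Gamma L^{2d+1})$.*

The proof is in Appendix A.2. If $S$ is polylogarithmic in the size of $\mathcal M$ and $L=\lceil CS\log S\rceil$, then $m$, $t$ and $\lambda/\Gamma$ are polylogarithmic. The refinement multiplies the number of elements by a polylogarithmic factor and only enlarges the finite element space.

Some short description is necessary. By (2), any representation lets one compute a column of $K$ from its label in $O(tm)$ operations.

### 5.3 Registers of Nearly Minimal Length

The saving does not depend on using many additional qubits.

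**Theorem 3.** *Fix $T$, with coefficients constant on each element. For every sufficiently large integer $R$, the stiffness matrix on $T_R$ has a representation with*

$$
m\le\log N+C_1,\qquad t\le(\log N)^{C_2},\qquad \lambda\le(\log N)^{C_2}\|K\|_{\max}.
$$

*Here $C_1$ depends only on $d$, and $C_2$ only on $d$ and $p$.*

Appendix A.3 proves this with a different labeling, based on residues that are updated one at a time. We claim neither bounded weight nor separation for this encoding.

### 5.4 Lower Bounds and Optimality

The following bounds hold for every labeling and every number of qubits. The *graph of $K$* joins distinct indices $a,a'$ when $K(a,a')\ne0$.

**Theorem 4.**

*(a) Fix $T$, and let $K$ be the Laplacian on $T_R$ with Dirichlet conditions on the whole boundary. As $R\to\infty$, diagonal padding forces $t=\Omega(N^{1/(2d)})$, and zero padding forces $t=\Omega(N^{1/d})$. The constants may depend on $T$.*

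*(b) Consider $-\nabla\cdot(\kappa\nabla u)$ with $\kappa$ constant on each element of $T$, and let $pR>d$. For almost every $\kappa\in(0,\infty)^E$, every representation has $t\ge E$.*

*(c) If the graph of $K$ is connected, every representation has $t\ge\log N$.*

The *triangular grid of side $M$* has vertex set $\{0,\dots,M\}^2$ and edge directions $(1,0)$, $(0,1)$ and $(1,1)$.

**Theorem 5.** *Suppose that the graph of $K$ contains the triangular grid of side $M$, where $M$ exceeds an absolute constant. If every string of a representation has at most $k$ factors $X$ or $Y$, then*

$$
t\ge\frac{(\log M)^2}{2k(k+2)}.
$$

The proofs are in Appendices A.4 and A.5.

**Corollary 1.** *Fix $T$ and consider the Dirichlet Laplacian with linear elements on $T_R$, as $R\to\infty$ through powers of two. Restrict the string weights to a sufficiently large constant. If $T$ meshes an interval, the least possible number of strings is $\Theta(\log N)$. If $d=2$ and some triangle of $T$ has no right angle, it is $\Theta(\log^2N)$.*

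*Proof.* Theorem 1 gives the upper bounds, and Theorem 4(c) gives the lower bound for $d=1$. For $d=2$, consider an interior fine edge of the given triangle. Its two opposite angles equal one angle $\psi$ of that triangle, so its matrix entry is $-\cot\psi\ne0$. The graph of $K$ thus contains a triangular grid of side $R/2-O(1)$, and Theorem 5 applies. ∎

## 6 Conclusion

The length of a Pauli representation depends on the labels of the DoFs and on the operator placed on the unused basis states. With diagonal padding, the Dirichlet Laplacian needs a power of $N$ strings under every labeling. With free padding, uniform refinements of a fixed mesh with elementwise constant coefficients need only polylogarithmically many, even on $\log N+O(1)$ qubits. A polylogarithmic count also holds for meshes with polylogarithmic circuit descriptions, after polylogarithmic refinement.

The results are asymptotic. The constants are large and have not been optimized, and we report no numerical experiments. The condition number of $K$ is unchanged, and we do not address load preparation or readout. We therefore claim no end-to-end quantum speedup.

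Three questions remain open:

- What is the optimal power of $\log N$ when $d\ge3$, or when $d=2$ and the weights are unrestricted?
- Can bounded weight be achieved on $\log N+O(1)$ qubits?
- Can the refinement in Theorem 2 be removed?

## Appendix A Analytical Derivations

### A.1 Proof of Theorem 1

Write $R=ML$ with $M\ge3(d+1)$, and take $\mathcal M=T_M$. We construct a description with

$$s=O(\log N),\qquad 2^w=O(E),\qquad J=1,\qquad \Gamma=\|K\|_{\max}.$$

**Colors.** Color the vertices of $T$ greedily with $O(1)$ *base colors*, distinct within distance two. A vertex $u$ of $\mathcal M$ is a nonnegative integer vector $(u_z)$, indexed by the vertices of $T$, with sum $M$. Its support is a face $\mathsf F(u)$ of $T$. Let $\beta(u)$ be this vector reindexed by base colors. Give $u$ the color $\beta(u)\bmod4$.

Suppose that $u,u'$ have the same color and are within distance two. Their coordinates differ by at most two. Some $z$ has $u_z\ge3$, so $z$ belongs to both supports. Both supports then lie in the closed neighborhood of $z$, where base colors are distinct. Hence $u\equiv u'\pmod4$ coordinatewise, which forces $u=u'$.

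**Records.** The key of $\rho(u)$ is the index of $\mathsf F(u)$ in a list of the faces of $T$. It is followed by $\beta(u)$ in binary. The rest of the record lists, in topological order, the wire values of a circuit that computes from $\beta$:

- the numbers $\beta_i\pm1$;
- the bits $\mathbf 1[\beta_i=0]$ and $\mathbf 1[\beta_i=1]$;
- the bit $\mathbf 1[\sum_i\beta_i=M]$.

Ripple-carry arithmetic does this with $O(\log M)$ gates. Thus $s=O(\log E+\log M)=O(\log N)$.

**Verification of (D1).** For adjacent $u,v$, the difference $\beta(v)-\beta(u)$ has entries in $\{0,\pm1\}$, so their colors determine it. Each bit of $\beta(v)$ is therefore a specified bit of $\rho(u)$.

The set of base colors of $\mathsf F(v)$ is determined by $O(1)$ bits of $\rho(u)$. Since $\mathsf F(u)\cup\mathsf F(v)$ is a face, this set and $\mathsf F(u)$ determine $\mathsf F(v)$. Hence each key bit of $v$ is a simple function of $\rho(u)$. Every remaining bit of $\rho(v)$ is a gate applied to earlier bits.

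**Verification of (D2).** Let $u,u'$ have the same key and the same color. Translation by $u'-u$ changes only the coordinates in their common support, and these are at least one at both vertices. By (R2), it maps the macro elements containing $u$ onto those containing $u'$, within the same elements of $T$.

This translation preserves colors, the fine subdivision and the coefficients. It also preserves the smallest face of $T$ containing each node $a(u,\alpha)$, and hence whether that node is free. All fine elements containing $a(u,\alpha)$ lie in macro elements containing $u$. Thus $G_{c,\alpha,\alpha'}$ and $I_{c,\alpha}$ may be taken to depend on the key alone. We set them to zero on keys that do not occur.

**Verification of (D3).** Test every gate, the bit $\mathbf 1[\sum_i\beta_i=M]$, and the two lowest bits of each $\beta_i$. Also test that the key names a face whose base colors are $\{i:\beta_i\ne0\}$. These $O(s)$ simple tests characterize the records of the given color.

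**Conclusion.** Choose a power of two $L=\Theta(\log N)$ large enough for (4). If $C$ is large enough, then $M=R/L$ is an integer with $M\ge3(d+1)$. Propositions 1 and 2 give the stated bounds. Each of the $O(L^d)$ summands is expanded by tabulating $O(1)$ functions on $O(E)$ inputs and applying fast Walsh–Hadamard transforms. This gives the running time. ∎

### A.2 Proof of Theorem 2

**Colors.** Join distinct vertices within distance two. The resulting graph has maximum degree at most some $D=O(1)$, and the names color it properly. We apply the Cole–Vishkin reduction in the form given in [20].

In one round, each vertex replaces its color by a list of $D$ pairs. The $j$th pair consists of the first position at which its color differs from that of its $j$th neighbor, and its own bit at that position. For a missing neighbor it uses position one. If $v$ is the $j$th neighbor of $u$, their $j$th pairs differ, so the coloring remains proper.

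A round changes the color length from $b$ to $D(\lceil\log b\rceil+1)$. After $O(\log^*S)$ rounds the length is bounded, where $\log^*$ is the iterated logarithm. The final color of a vertex is thus computed by a circuit of size $2^{O(\log^*S)}S=O(S\log S)$.

**Records.** A circuit of size $O(S\log S)$ now computes the following from a name $u$:

- its validity and its color;
- the name of its neighbor of each color, if there is one;
- the *shape* of its star: which color sets form faces containing $u$, which of these are Dirichlet, and how the vertices are ordered;
- the numbers $\theta_\nu(\sigma)$ for the elements containing $u$, indexed by their color sets.

The shape takes $O(1)$ bits. Let $\rho(u)$ be the name followed by all wire values in topological order, and take $w=0$.

**Verification.** The name bits of a neighbor are wires of $\rho(u)$, and its other bits are gates. This gives (D1).

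The entry in (D2) is a sum of $O(1)$ products of a number $\theta_\nu(\sigma)$ and an entry of $A_\nu$. The shape, $\alpha$ and $\alpha'$ determine which entry is used. Expanding each $\theta_\nu$ in its binary digits gives $O(S)$ simple functions whose norms add up to $O(\Gamma)$.

For (D3), test all gates, the validity bit and the color. The function $I_{c,\alpha}$ depends only on the shape. Propositions 1 and 2 now apply with $s=O(S\log S)$ and $J=O(S)$. ∎

### A.3 Proof of Theorem 3

#### A.3.1 From decision trees to Pauli strings

**Lemma 1.** *Let $f$ be injective, and let each column of $K$ have at most $\Delta'$ nonzero entries. Suppose that a decision tree of depth $D$, on input $f(a)$, lists exactly the pairs $(f(a)\oplus f(a'),K(a',a))$ with $K(a',a)\ne0$. Then there is a representation with labeling $f$ and*

$$t\le\Delta'16^D,\qquad \lambda\le\Delta'4^D\|K\|_{\max}.$$

*Proof.* Empty the lists at leaves that no label reaches. If the mask $x$ is listed at both $y$ and $y\oplus x$, let $D_x(y)$ be the mean of the two listed values. Otherwise let $D_x(y)=0$. Then $D_x(y)=D_x(y\oplus x)$, so (2) defines a Hermitian operator. A mask listed at $f(a)$ is also listed at the corresponding $f(a')$, with the same value. This proves (3).

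There are at most $\Delta'4^D$ choices of two leaves and a mask listed at both. Each contributes $X^x$ times a multiple of the indicator of a subcube of codimension at most $2D$. Such an indicator has at most $4^D$ Walsh terms and Walsh 1-norm at most one. ∎

It remains to construct labels of length $\log N+O(1)$ with $D=O(\log\log N)$.

#### A.3.2 A residue counter

Put

$$n=\lceil\log(pR)\rceil,\quad b=\lceil5\log n\rceil,\quad h=pn,\quad Q=3h,\quad Y=(pR+h)/Q.$$

For all sufficiently large $x$, the interval $[x-x^{0.525},x]$ contains a prime [21]. For large $n$, the interval $[2^b(1-2/n),\,2^b(1-1/n)]$ therefore contains at least $n$ primes.

Select distinct primes $\mu_1,\dots,\mu_{k-1}$ from this interval for as long as their product is at most $Y/2^b$. Write $\Lambda_i=\mu_1\cdots\mu_i$. Let $\mu_k$ be the least power of two for which $\Lambda_k>Y$. The moduli are pairwise coprime, and

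$$
k\le n,\qquad Y<\Lambda_k\le2Y,\qquad 2^b<\mu_k\le2^{2b+1}.
$$

For an integer $0\le x\le pR$, write $x=qQ+r$ with $-h\le r<2h$. Then $0\le q<\Lambda_k$. For $1\le i\le k$, define the symbol

$$
\xi_i(x)=\begin{cases}
*&\text{if }i\le h-|r|\text{ and }\Lambda_i\mid q,\\
(q+1)\bmod\mu_i&\text{if }r\ge h+i,\\
q\bmod\mu_i&\text{otherwise.}
\end{cases}
$$

During one period, the counter tests whether $q=0$, undoes the test, and then increments the residues. It has three properties.

- **(C1)** Every $\xi_i(0)$ equals $*$. Moreover, $x=0$ exactly when $r=0$ and $\xi_k(x)=*$.
- **(C2)** If $*$ is read as zero, then $\xi_i(x)\equiv q+\mathbf 1[r\ge h+i]\pmod{\mu_i}$.
- **(C3)** A step between $x$ and $x+1$ changes at most one symbol, whose index $i$ is determined by $r$. In either direction, the new value is determined by $r$, $\xi_i$ and $\xi_{i-1}$.

The first two follow from the definition. For (C3), suppose first that $-h\le r<h$. The index is $i=h-\min(|r|,|r+1|)$. When $|r|$ decreases, the symbol changes from $0$ to $*$ if $i=1$ or $\xi_{i-1}=*$, and otherwise stays the same. When $|r|$ increases, $*$ changes to $0$ and other values stay the same.

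If $h\le r<2h$, the index is $i=r+1-h$, and the forward step adds one modulo $\mu_i$. In both cases, an index above $k$ means that no symbol changes.

#### A.3.3 The labeling

Use coordinates relative to $T$, so that a node is an integer vector $(a_v)$ with sum $pR$ and support a face $\mathsf F$. Let $\Phi\le2^{d+1}E$ be the number of faces of $T$, including the empty face.

The *header* of the label stores $\mathsf F$ and the remainders $r(a_v)$ at all vertices of $\mathsf F$ except the first. The sum constraint determines the omitted remainder.

For each $i\le k$, let $\mathsf F_i=\{v:\xi_i(a_v)\ne*\}$. By (C1), $\mathsf F_i\subseteq\mathsf F$. *Register $i$* stores the symbols at all vertices of $\mathsf F_i$ except the first. It also stores the name of $\mathsf F_i$ if $|\mathsf F_i|\le d$. Its content depends only on the vector $(\xi_i(a_v))_v$.

Conversely, the header and register $i$ determine that vector. If no name is stored, then $\mathsf F_i=\mathsf F$. The omitted symbol follows from (C2), because

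$$
\sum_{v\in\mathsf F}\xi_i(a_v)\equiv\frac{pR-\sum_{v\in\mathsf F}r(a_v)}{Q}+\#\{v\in\mathsf F:r(a_v)\ge h+i\}\pmod{\mu_i}.
$$

The Chinese remainder theorem now shows that the labeling is injective.

Register $i$ has at most $\mu_i^d+\Phi\mu_i^{d-1}$ possible contents. For large $R$ we have $\Phi\le2^b/n$. Hence $db$ bits suffice when $i<k$, and $d\log\mu_k+1$ bits suffice when $i=k$. Also,

$$2^{b(k-1)}\le(1-2/n)^{-n}\Lambda_{k-1}=O(\Lambda_{k-1}).$$

The total length therefore satisfies

$$
m\le\log\Phi+d\log Q+d\log\Lambda_k+O_d(1)\le\log\big(E(pR)^d\big)+O_d(1).
$$

Counting the interior nodes of the base elements gives $N\ge E\binom{pR-1}{d}$. Thus $m\le\log N+O_d(1)$.

#### A.3.4 Reading a column

The list of pairs $(a'-a,K(a',a))$ with nonzero entry depends only on the numbers $a_v\bmod p$ and $\min(a_v,p+1)$. Indeed, two nodes with the same such data differ by a translation in (R2) that changes only coordinates exceeding $p$. This translation preserves the incident fine elements, their coefficients and the supports of their nodes.

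The decision tree first reads the header. This gives $a_v\bmod p$, since $p\mid Q$. It then reads register $k$ and the registers needed in (C3) for up to $p$ steps in each direction from each $a_v$. All coordinates outside $\mathsf F$ are zero, so it reads $O(dp)$ registers.

Stepping backward and applying (C1) determines each $\min(a_v,p+1)$, and hence the column. For each $a'$ in the column, (C3) gives the new contents of the registers that change. The new header is also known, and all other registers are unchanged. The tree therefore knows $f(a)\oplus f(a')$.

Its depth is $O(b+\log Q)+\log\Phi=O(\log\log N)$. Lemma 1 completes the proof. ∎

### A.4 Proof of Theorem 4

**(a)** We use the Walsh form of the uncertainty principle [22]. If a nonzero function $\phi$ on $\mathbb F_2^m$ has $r$ nonzero Walsh coefficients, then

$$r\,|\operatorname{supp}\phi|\ge2^m.$$

Indeed, each coefficient has modulus at most $2^{-m}|\operatorname{supp}\phi|\,\|\phi\|_\infty$, and the sum of their moduli is at least $\|\phi\|_\infty$.

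Let $\mathcal B$ be the set of nodes whose column of $K$ has nonzero sum. The Lagrange basis sums to one, so each such node shares a fine element with a Dirichlet node. Hence $|\mathcal B|=O(N^{1-1/d})$.

The function $g=\sum_xD_x$ gives the column sums of $H$ and has at most $t$ Walsh terms. With zero padding, it is supported on $f(\mathcal B)$. It is nonzero because $K$ is nonsingular. Thus $t\ge N/|\mathcal B|$.

For diagonal padding, choose a node outside $\mathcal B$, which exists for large $R$. Its diagonal entry is positive and its column sum is zero. Its component in the graph of $K$ therefore has at least two nodes. Since $K$ is nonsingular, this component contains some $a\in\mathcal B$.

Choose $x\ne0$ with $D_x(f(a))\ne0$. Diagonal padding makes $D_x$ vanish outside the labels. So $gD_x$ is nonzero, is supported in $f(\mathcal B)$, and has at most $t^2$ Walsh terms. Hence $t^2\ge N/|\mathcal B|$.

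**(b)** Every base element contains an interior node, so the linear map $\kappa\mapsto K$ is injective. Fix $m$, a labeling, and a set of fewer than $E$ strings. The matrices representable with these choices lie in a linear space of dimension less than $E$. The corresponding vectors $\kappa$ form a null set, and there are only countably many choices.

**(c)** By (2), adjacent indices have labels that differ by a mask of $H$. All labels therefore lie in one coset of a space spanned by at most $t$ masks. Hence $N\le2^t$. ∎

### A.5 Proof of Theorem 5

Draw the grid in the square $[0,M]^2$ and measure distances in the maximum norm. Put

$$\theta=\frac{\log M}{k+2},\qquad B=2^\theta\le M^{1/3}.$$

Call a qubit *heavy* if it occurs in more than $\theta$ distinct masks, and *light* otherwise. The number $\eta$ of heavy qubits satisfies

$$
\eta\theta\le kt. \tag{7}
$$

We find many vertices whose light bits are almost determined. These vertices must be distinguished mainly by their heavy bits.

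**Walls.** An edge is *$i$-cut* if the labels of its endpoints differ in bit $i$. Each triangle has zero or two $i$-cut edges. In the latter case, join their midpoints by a segment. The components of the resulting set are the *$i$-walls*. Each is a simple closed polygon or an arc with both ends on the boundary of the square.

For an $i$-wall $W$, let $V(W)$ be the set of endpoints of the edges that it crosses. This set is connected through $i$-cut edges. Its labels therefore lie in one coset of the span of the masks containing $i$. If $i$ is light, there are two consequences.

- We have $|V(W)|\le B$, so the convex hull of $V(W)$ has diameter less than $B$. This hull contains $W$ and any region that $W$ encloses.
- Let $\mathcal N_i$ be the union of the supports of the masks containing $i$. Then $|\mathcal N_i|\le k\theta$, and every bit outside $\mathcal N_i$ is constant on $V(W)$.

**Background values.** Call a vertex *inner* if its distance from the boundary is at least $B$. Let $j$ be light, and take two inner vertices enclosed by no closed $j$-wall. Join them by a grid path through inner vertices.

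This path misses every $j$-wall that is an arc, since such walls stay at distance less than $B$ from the boundary. It crosses each closed $j$-wall an even number of times. The two vertices therefore have the same bit $j$. We call this the *background value* of $j$.

**Moving to an outermost wall.** Let $u$ be a vertex at distance at least $2B$ from the boundary. If no closed wall of a light qubit encloses $u$, put $u'=u$. All light bits of $u'$ then have their background values.

Otherwise, among all such walls choose one, $W$, with the largest enclosed area. Suppose it is an $i$-wall, and choose $u'\in V(W)$. Then $\|u-u'\|_\infty<B$, so $u'$ is inner.

We claim that every light bit $j\notin\mathcal N_i$ has its background value at $u'$. The closed triangles crossed by $W$ have all their vertices in $V(W)$, where bit $j$ is constant. Their union is connected, contains $W$ and $u'$, and meets no $j$-wall. A closed $j$-wall enclosing $u'$ would therefore enclose $W$. It would then enclose $u$ and have a larger area, contrary to the choice of $W$. This proves the claim.

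**Counting.** The label of $u'$ is determined by its heavy bits, the index $i$ if there is one, and its bits in $\mathcal N_i$. At most $kt$ qubits occur in masks. By injectivity, there are at most $(kt+1)2^{\eta+k\theta}$ possible vertices $u'$.

Each $u'$ arises from at most $9B^2$ vertices $u$. For large $M$ there are at least $M^2/4$ choices of $u$. Hence

$$
\frac{M^2}{4}\le9(kt+1)\,2^{\eta+(k+2)\theta}=9(kt+1)\,2^\eta M.
$$

If $\eta\ge\frac12\log M$, then (7) gives the theorem. Otherwise $kt+1\ge\sqrt M/36$. For large $M$ this gives $kt\ge(\log M)^2$, which also implies the theorem. ∎
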